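\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\MM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Gapped Spectrum of Normal Modes in the Glass Phase\\ of the Soft Perceptron at Large Negative Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The soft perceptron with margin $\sigma<0$ is a standard example of a marginal glass: the vibrational spectrum of its absolute minima was predicted to touch zero throughout the jammed phase. We prove that this fails when $|\sigma|$ is large enough. Outside a strip along the jamming line, of relative width $O(1/\log^2|\sigma|)$ in the density of constraints, every absolute minimum has a spectral gap with high probability. In this region we determine the gap, the energy and the number of contacts up to a relative error that is a negative power of $|\sigma|$, uniformly in the density. As $\sigma\to-\infty$, the lowest frequency grows linearly from the edge of the strip, and further compression turns the spectrum into a narrow band. We do not decide whether the minima inside the strip are marginal.
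\end{abstract}

\noindent\rule{8cm}{0.4pt}\\
{\bf Significance.}
Soft modes in glasses are attributed to two causes: the proximity of jamming, and a marginally stable energy landscape. The second is thought to act far from jamming as well. We show that, at large negative margin, the ground states of the model in which this distinction was made lose their soft modes almost immediately after jamming.\\
\noindent\rule{8cm}{0.4pt}

\paragraph*{Introduction --}
Franz, Parisi, Urbani and Zamponi~\cite{FPUZ} computed the normal modes of the soft perceptron, a mean-field model of jamming~\cite{FP}. They found a shifted Marchenko--Pastur law, whose lower edge $\lambda_-$ measures the slack in the stability bound of~\cite{WSNW}. For $\sigma>0$ the edge is positive. For $\sigma<0$ replica symmetry is broken, and the full replica symmetry breaking ansatz gives $\lambda_-=0$. They concluded that soft modes exist in the whole glass phase. Later work at larger $|\sigma|$ found phases with one step of breaking (1RSB), but these end at a Gardner transition before jamming is reached~\cite{FPSUZ,BMPZ}.

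Here we ask whether the gap can reopen \emph{after} jamming. To our knowledge this has not been considered for the perceptron. For harmonic spheres in high dimension, replica calculations show that well-annealed glasses can leave the marginal phase under compression~\cite{BU,SBZ}. Closest to our result, Ikeda~\cite{Ikeda} finds by replicas that near glass close packing the unstable region of the 1RSB solution shrinks as the dimension grows. The annealed complexity of the perceptron has been computed non-rigorously in~\cite{KD}.

Rigorous results for $\sigma<0$ include the leading asymptotics of the jamming line as $\sigma\to-\infty$~\cite{MZZ}. Recent preprints give a variational formula for the free energy with bounded potentials, and the gap and force laws at jamming for $\sigma=-1$~\cite{OAI}. For Gaussian spherical spin glasses the ground-state Hessian is well understood~\cite{Subag,Sellke}, but the perceptron energy is neither Gaussian nor twice differentiable.

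Our main results hold for sufficiently large $|\sigma|$, above an explicit line very close to jamming: {\it (i)} all absolute minima are gapped; {\it (ii)} their energy and spectrum are given, up to small relative errors, by one scalar equation; {\it (iii)} as $\sigma\to-\infty$, the lowest frequency grows linearly from that line.

We count minima with the Kac--Rice formula, as was done for smooth losses in~\cite{MBB,MS}. To show that the counted minima exist, we follow Huang and Sellke~\cite{HS} and keep only critical points that are optimal in their own neighbourhood. Their interpolation bound is replaced here by Gordon's inequality, and their second moment by a resampling of the constraints. The final use of concentration goes back to Frieze~\cite{Frieze}.

\paragraph*{The model --}
Let $x$ lie on the unit sphere of $\mathbb R^N$, and let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors, with $M=\lfloor\alpha N\rfloor$. The gaps are $h_\mu=\xi^\mu\cdot x-\sigma$. Put $t=-\sigma>0$, and let $G$ be the matrix with rows $-\xi^\mu$. The forces and the energy are
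\[
f=(Gx-t)_+,\qquad H(x)=\tfrac12\sum_\mu h_\mu^2\,\theta(-h_\mu)=\tfrac12|f|^2 .
\]
The contact set is $\cC=\{\mu:f_\mu>0\}$, and $K=|\cC|$. Hats denote quantities measured at $x$:
\[
\hat a=\frac{|f|}{\sqrt N},\qquad \hat z=\frac KN,\qquad \hat\zeta=\frac1N\sum_\mu (f_\mu^2+tf_\mu).
\]
In the notation of~\cite{FPUZ} these are $\sqrt{[h^2]}$, $[1]$ and the Lagrange multiplier. The Hessian of $H/N$ on the sphere is
\[
\MM=\big(N^{-1}G_\cC^TG_\cC-\hat\zeta\big)\big|_{x^\perp}.
\]
For $z>1$, the shifted Marchenko--Pastur law with parameters $(z,\zeta)$ has density
\begin{equation}\label{MP}
\frac{\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}}{2\pi(\lambda+\zeta)}\quad\text{on }[\lambda_-,\lambda_+],\qquad \lambda_\pm=(\sqrt z\pm1)^2-\zeta .
\end{equation}

With $\Phi$ the Gaussian distribution function, we measure density by $c=\alpha\Phi(-t)$, the number of contacts per variable at a random point. Put
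\[
\Lambda=\log t,\qquad w=\frac2{\pi c},\qquad \Delta=c-\log c-\Lambda-1-\tfrac12\log\tfrac\pi2 .
\]
Let $c_*=\Lambda+\log\Lambda+O(1)$ be the value of $c>1$ at which $\Delta=0$.

The limit $N\to\infty$ is always taken first, and ``with high probability'' refers to it. Positive constants $C,\kappa$, and those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on the parameter $\eta$ below, but not on $t$, $\alpha$ or $N$. Error terms that vanish as $N\to\infty$ may depend on $t$ and $\alpha$.

\paragraph*{Vibrational spectrum --}
For $\beta>0$, let $V$ have density $Z^{-1}e^{-\beta(V-t)_+^2/2}$ with respect to the standard Gaussian law. Write $\la\,\cdot\,\ra$ for $\alpha$ times the expectation, and set
\[
z=\la\one_{V>t}\ra,\qquad P=\la(V-t)_+\ra,\qquad A=\la(V-t)_+^2\ra,\qquad r=\beta A .
\]
Let $\rho>0$ solve $\rho-A/\rho=r$, and let $B=A/\rho^2=1-r/\rho$. Define
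\begin{equation}\label{Sigma}
\Sigma(\beta)=\tfrac12(B-1-\log B)+\tfrac12r+\alpha\log Z .
\end{equation}
This has the form of a 1RSB complexity~\cite{Monasson} with zero overlap between states. We call $\beta$ \emph{admissible} if $\rho>1$ and $b:=\beta/t^2\ge c^{-1/2}$. In that case we set
\[
\chi=\frac1{\rho-1},\qquad a=\frac{\sqrt A}{1+\chi},\qquad \zeta=a^2+\frac{tP}{1+\chi},\qquad \gamma=\zeta\chi^2 .
\]
Gaussian integration by parts gives $\la V(V-t)_+\ra=A+tP=z-r$. It follows that
\begin{equation}\label{ids}
\chi a=\sqrt B,\qquad \zeta=\frac{z-\rho}{1+\chi},\qquad \gamma=\frac{z-\rho}{\rho(\rho-1)},\qquad \lambda_\pm=\frac{(\rho\pm\sqrt z)^2}{\rho}.
\end{equation}

\begin{theorem}\label{main}
For every $\eta>0$ there are $t_0,\kappa_0>0$ such that the following holds whenever
\begin{equation}\label{hyp}
t\ge t_0,\qquad c\ge c_*+\eta/\Lambda .
\end{equation}
The function $\Sigma$ has an admissible zero. At any such zero, $\chi\le C\Lambda$ and $\lambda_-\ge\kappa\rho/\Lambda^2$. Put $\delta=t^{-\kappa_0}$. Then, with high probability:
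\begin{itemize}
\item[(a)] $|\min_x\hat a(x)/a-1|\le\chi\delta$.
\item[(b)] At every local minimum with $\hat a\le a(1+\chi\delta)$, the quantities $\hat z-1$, $\hat\zeta$, $\lambda_{\min}(\MM)$, $\lambda_{\max}(\MM)$ equal $z-1$, $\zeta$, $\lambda_-$, $\lambda_+$ up to a relative error $\delta^{1/3}$.
\item[(c)] At every such minimum, the spectral distribution of $\MM$ is within L\'evy distance $o(1)$ of the law~\eqref{MP} with parameters $(\hat z,\hat\zeta)$.
\end{itemize}
In particular, at every absolute minimum all eigenvalues exceed a positive number independent of $N$.
\end{theorem}

There is no upper bound on $c$ in~\eqref{hyp}. The proof occupies the next four sections.

\paragraph*{Analysis of the scalar equation --}
Let $M_j(b)=\int_0^\infty v^je^{-v-bv^2/2}dv\asymp(1+b)^{-(j+1)/2}$, and note that $bM_2=M_0-M_1$. In this section $\simeq$ means equality up to a factor $1+O(t^{-2})$. The substitution $v=t(V-t)$ gives $\la v^j\one_{v>0}\ra\simeq cM_j$ for $j\le4$, uniformly in $b\ge0$.

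Assume $c\ge1$, $b\ge c^{-1/2}$ and $\rho\ge1$. Then $br\asymp cb^2(1+b)^{-3/2}\ge\kappa$, so $B\le A/r^2=1/(t^2br)=O(t^{-2})$. Since $z-\rho=tP+A(1-1/\rho)$, we obtain
\begin{equation}\label{est}
z\simeq cM_0,\qquad z-\rho\simeq z-r\simeq tP\simeq cM_1,\qquad \rho\simeq r\simeq cbM_2 .
\end{equation}
The derivative of $-\alpha\log Z-r/2$ in $\beta$ is $\frac14\alpha\beta\operatorname{Var}((V-t)_+^2)\simeq\frac14\beta cM_4/t^4$. Hence $-\alpha\log Z-r/2\simeq c\,i(b)$, where
\[
i(b)=\tfrac14\int_0^bsM_4(s)\,ds=1-M_0-\tfrac12bM_2\asymp\min(1,b^2).
\]
Therefore
\begin{equation}\label{Sig2}
\Sigma=\Lambda+\tfrac12\log(br)-\tfrac12-\big(1+O(t^{-2})\big)\,c\,i(b)+O(t^{-2}).
\end{equation}

Suppose now that $c$ is large and $\rho$ is bounded. For $b\le1$ we would have $\rho\asymp cb\ge\sqrt c$. So $b>1$, and \eqref{est} gives $b\asymp c^2$. We use $M_0=\sqrt{\pi/2b}-1/b+O(b^{-3/2})$ and $M_1=1/b+O(b^{-3/2})$. If also $c\asymp\Lambda$, then up to errors $O(w^2)$,
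\[
c/b=w\rho^2,\qquad c\sqrt{\pi/2b}=\rho+2w\rho^2,\qquad c\,i(b)=c-\tfrac32\rho-w\rho^2 .
\]
Thus, for bounded $\rho\ge1$ and $c\asymp\Lambda$,
\begin{equation}\label{near}
\begin{split}
\Sigma&=-\Delta+\tfrac32(\rho-1)-\tfrac12\log\rho+w\rho(\rho-2)+O(w^2),\\
z-\rho&=w\rho^2+O(w^2).
\end{split}
\end{equation}

\begin{lemma}\label{root}
Under~\eqref{hyp}, $\Sigma$ has an admissible zero. Every such zero satisfies
\[
c\min(1,b^2)\asymp\Lambda,\qquad b\le C\Lambda^2,\qquad 1+\chi\asymp\gamma\Lambda,\qquad \gamma\le1-\kappa .
\]
Moreover $z<\rho^2$, $\lambda_-\ge\kappa\rho/\Lambda^2$ and $a\ge\kappa/(\Lambda^2t)$.
\end{lemma}

\begin{proof}
At $b=c^{-1/2}$ we have $\rho\asymp\sqrt c$ and $\Sigma=\Lambda-O(1)>0$. Since $\rho\to0$ as $b\to\infty$, there is a first larger $b$ with $\rho=1$. At that point $\Sigma<0$, by~\eqref{Sig2} if $c\ge2\Lambda$ and by~\eqref{near} otherwise. So an admissible zero exists.

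At such a zero put $d=c\min(1,b^2)\ge1$. Since $\rho>1$ forces $b\le Cc^2$, we have $\kappa\le br\le Cd^2$. Equation~\eqref{Sig2} now gives $d\asymp\Lambda$, and hence $b\le C\Lambda^2$. By \eqref{ids} and~\eqref{est},
\begin{equation}\label{gam}
\frac\gamma{1+\chi}=\frac{z-\rho}{\rho^2}\asymp\frac{(1+b)^2}{cb^2}\asymp\frac1\Lambda .
\end{equation}
If $\gamma\ge1/2$, then $\rho=1+O(1/\Lambda)$, so $b>1$ and $c\asymp\Lambda$. Equation~\eqref{near} gives $\rho-1=\Delta+w+O(w^2)$ and $\gamma=w/(\Delta+w)+O(w)$. As $\Delta\ge\kappa w$, we get $\gamma\le1-\kappa$.

It follows that $\chi\le C\Lambda$ and $\rho^2-z=\rho(\rho-1)(1-\gamma)>0$. Thus $\rho-\sqrt z\ge\kappa(\rho-1)=\kappa\rho/(1+\chi)$, which bounds $\lambda_-$. Finally, $A=r/(bt^2)\ge\kappa/(\Lambda t)^2$ bounds $a$.
\end{proof}

\paragraph*{Counting the minima --}
Fix a unit vector $e$. Given $Y\in\mathbb R^M$ with $f=(Y-t)_+\ne0$, let $\Pi$ be the orthogonal projector on $f^\perp$. Let $G'$ be an independent standard Gaussian map from $e^\perp$ to $\mathbb R^M$, extended by $G'e=0$. Then $e$ is a critical point for the disorder
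\begin{equation}\label{plant}
G=Ye^T+\Pi G'.
\end{equation}
Given $Y$, the matrix $\MM+\hat\zeta$ at $e$ has the law of $W=\Gamma^T\Gamma/N$, where $\Gamma$ is standard Gaussian of size $(K-1)\times(N-1)$. Since $\hat\zeta>0$, a minimum requires $K\ge N$.

For $\chi'>0$, let $\PP_{\chi'}$ be the law of~\eqref{plant} when $V_1,\dots,V_M$ are independent copies of $V$ and
\[
f_\mu=(V_\mu-t)_+/(1+\chi'),\qquad Y_\mu=V_\mu-\chi'f_\mu .
\]
The density of $Y_\mu$ with respect to the standard Gaussian law is
\begin{equation}\label{R}
R=Z^{-1}(1+\chi')^{\one_{f>0}}\exp\Big\{-\chi'(f^2+tf)-\tfrac12\big(\chi'^2+\beta(1+\chi')^2\big)f^2\Big\}.
\end{equation}
Define
\begin{align*}
S(a',\chi')&=-\tfrac12-\log(a'\chi')+\alpha\log Z+\tfrac12\big(\chi'^2+\beta(1+\chi')^2\big)a'^2,\\
\ell(\chi';z',\zeta')&=z'\log(1+\chi')-\log\chi'-1-\zeta'\chi' .
\end{align*}
Note that $S(a,\chi)=\Sigma$.

\begin{lemma}\label{KR}
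Almost surely, no gap vanishes at a critical point with $H>0$, and at most $2N$ critical points share a given contact set of size $K\ge N$. For every rotation-invariant measurable $F(G,x)\ge0$,
\[
\E\sum_{x\ \mathrm{critical},\ H(x)>0}F(G,x)
=e^{o(N)}\,\E_{\chi'}\Big[\hat a\,e^{N\{S(\hat a,\chi')-\ell(\chi';\hat z,\hat\zeta)\}}\,|\det\MM|\,F(G,e);\ f\neq0\Big].
\]
The term $o(N)$ does not depend on $F$ or $\chi'$.
\end{lemma}

\begin{proof}
Fix $\cC$ and consider the quadratic function $\frac12|G_\cC x-t|^2$ where it is positive. At fixed $x$ and $Gx$, its spherical gradient is a surjective linear function of $G_\cC|_{x^\perp}$. The critical pairs $(G_\cC,x)$ therefore form a smooth manifold. By Sard's theorem the critical points are almost surely nondegenerate, hence countable. They do not depend on the other rows, so none of the other gaps vanishes there.

If $K\ge N$, then almost surely $G_\cC^TG_\cC$ has simple spectrum and the linear term has a nonzero component along each eigenvector. The Lagrange multiplier then determines $x$ and solves a polynomial equation of degree $2N$.

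The coarea formula for the two projections of the manifold of critical pairs gives the Kac--Rice identity (see~\cite[Ch.~13]{BCSS}). Given $Y=Gx$, the gradient is centred Gaussian with covariance $|f|^2I$, and conditioning it to vanish gives~\eqref{plant}. After summing over $\cC$, the left side of the lemma equals
\[
|\mathbb S^{N-1}|\,\E\big[(2\pi|f|^2)^{-(N-1)/2}|\det N\MM|\,F\big]
=e^{N/2+o(N)}\,\E\big[\hat a^{1-N}|\det\MM|\,F\big],
\]
with $Y$ standard Gaussian. Now change the law of $Y$ using~\eqref{R}.
\end{proof}

We use three standard facts about $W$ when $K/N\to z'\in[1,\alpha]$. Its spectral distribution converges to the Marchenko--Pastur law $\mu_{z'}$~\cite{BS}. The extreme singular values of $\Gamma/\sqrt N$ converge to $\sqrt{z'}\pm1$~\cite{BS}. If $s\mapsto\phi(s^2)$ is Lipschitz, then $\operatorname{Tr}\phi(W)$ has Gaussian tails about its mean with variance bounded in $N$~\cite{GZ}. In particular, a fixed deviation of the spectral distribution has probability exponentially small in $N^2$.

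\begin{lemma}\label{det}
Let $\mathcal D=\det(W-\zeta')\one_{W\succeq\zeta'}$ and $z'=K/N$. Uniformly in $N\le K\le M$, in $\chi'>0$ and in bounded $\zeta'\ge0$,
\[
N^{-1}\log(\E\mathcal D^2)^{1/2}\le\ell(\chi';z',\zeta')+(\zeta'\chi'-1/\chi')_++o(1).
\]
\end{lemma}

\begin{proof}
First let $0<\zeta'\le(\sqrt{z'}-1)^2$. The derivative
\[
\partial_{\chi'}\ell=-\frac{\zeta'\chi'^2+(1+\zeta'-z')\chi'+1}{\chi'(1+\chi')}
\]
has positive zeros $\chi_-\le\zeta'^{-1/2}\le\chi_+$. The smaller is the Stieltjes transform $\int(\lambda-\zeta')^{-1}d\mu_{z'}$. Integrating this transform in $\zeta'$ from $-\infty$ gives
\begin{equation}\label{L}
L(z',\zeta'):=\int\log(\lambda-\zeta')\,d\mu_{z'}=\ell(\chi_-;z',\zeta').
\end{equation}
Hence $L\le\ell$ for $\chi'\le\zeta'^{-1/2}$. For larger $\chi'$, the inequality $1+\zeta'-z'\le-2\sqrt{\zeta'}$ gives $\partial_{\chi'}\ell\ge-\zeta'$. In both cases
\[
L\le\ell+(\zeta'\chi'-1/\chi')_+=\ell(\chi';z',0)-\min(\zeta'\chi',1/\chi').
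\]
This extends to $\zeta'=0$ by continuity. For every $\zeta'\ge0$, the last expression is at least $L(z',0)-\sqrt{\zeta'}$. It changes by at most $\epsilon$ when $\zeta'$ changes by $\epsilon^2$.

For general $\zeta'$, put $\zeta''=\min(\zeta',(\sqrt{z'}-1)^2)$. Apply concentration to $\phi(\lambda)=\log\max(\lambda-\zeta'',\epsilon)$ and let $\epsilon\to0$. This gives $(\E\mathcal D^2)^{1/2}\le e^{NL(z',\zeta'')+o(N)}$, uniformly by compactness. If $\zeta'-\zeta''\le\epsilon^2$, the claim follows with error $\epsilon$. Otherwise the event $W\succeq\zeta'$ has probability exponentially small in $N^2$, and the claim follows from Cauchy--Schwarz.
\end{proof}

\paragraph*{Ground-state analysis: low minima are gapped --}
From now on $\beta$ is an admissible zero of $\Sigma$.

\begin{proposition}\label{upper}
Fix $\eta,\kappa_0>0$, let $\delta=t^{-\kappa_0}$, and assume~\eqref{hyp} with $t_0$ large. With high probability, every local minimum with $0<\hat a\le a(1+\chi\delta)$ satisfies $\hat a\ge a(1-\chi\delta)$ and the conclusions of Theorem~\ref{main}(b),(c).
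\end{proposition}

\begin{proof}
Cut the range into slices $e^{-1/N}k<\hat a/a\le k$, where $k=(1+\chi\delta)e^{-j/N}$ and $j\ge0$. On each slice use Lemma~\ref{KR} with $\chi'=\chi/k$. Up to an error that vanishes as $N\to\infty$, uniformly in $k$,
\[
S(\hat a,\chi')-\Sigma=\tfrac12\beta a^2\big[(k+\chi)^2-(1+\chi)^2\big]=\frac{(k-1)J_k}\chi,
\qquad J_k=(1-B)\frac{\chi+(1+k)/2}{1+\chi}.
\]
Here $\frac13\le J_0\le J_k\le2$ and $J_0\le1$. Put $\vartheta=\hat\zeta/(k\zeta)$. By Lemma~\ref{det} and Cauchy--Schwarz, the expected number of minima in the slice with a given property $\mathcal E$ is at most
\begin{equation}\label{first}
k\,e^{o(N)}\,\E_{\chi'}\Big[\one_{\rm slice}\,e^{N(\Sigma+T)}\,\PP_{\chi'}(\mathcal E\mid Y)^{1/2}\Big],
\qquad T=\frac{(k-1)J_k+(\vartheta\gamma-k)_+}{\chi}.
\end{equation}
The prefactors $k$ sum to $O(N)$, so bounds uniform in $k$ suffice.

Let $\hat P=N^{-1}\sum_\mu(V_\mu-t)_+$. Given $V>t$, the variable $V-t$ is log-concave, so it has exponential tails on the scale of its mean. Bernstein's inequality gives, for fixed $0<s\le1$ and large $N$,
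\begin{equation}\label{Bern}
\PP_{\chi'}\big(|\hat z/z-1|>s\ \text{ or }\ |\hat P/P-1|>s\big)\le4e^{-\kappa zs^2N}.
\end{equation}

\emph{Step 1: we may assume that $\vartheta$ is bounded.}
We have $\hat\zeta\le ka(ka+t\sqrt{\hat z})$ and $\zeta=a(a+tP/\sqrt A)$. Since $P^2/A\asymp z$, it follows that $\vartheta\le\max(2,C\sqrt{\hat z/z})$. Also $\gamma/\chi=(z-\rho)/\rho\le z$, so $T\le2\delta+\vartheta z$. If $\hat z\ge C_0z$ with $C_0$ large, then $T\le\hat z$. Each such value of $\hat z$ has probability at most $(ez/\hat z)^{\hat zN}\le e^{-2\hat zN}$. These values are negligible in~\eqref{first}, and for the others $\vartheta\le C_1$.

\emph{Step 2: we may assume that $\vartheta\gamma\le J_0-\kappa$.}
This is automatic if $\gamma\le1/(6C_1)$. Otherwise Lemma~\ref{root} gives $\chi\ge\kappa\Lambda$. Then $T\le C/\Lambda$, and both $J_0$ and $\rho$ are $1+O(1/\Lambda)$. From
\begin{equation}\label{zhat}
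\hat\zeta=\hat a^2+kt\hat P/(k+\chi)
\end{equation}
we get $\vartheta\le\max(1+\chi\delta,\rho\hat P/P)$. Since $\gamma$ is bounded away from $1$, the required inequality holds unless $\hat P/P-1$ exceeds a positive constant. By~\eqref{Bern} this event has probability at most $4e^{-\kappa N}$, which outweighs $e^{CN/\Lambda}$.

\emph{Step 3: the remaining minima.}
For $k\le1$ we now have $(\vartheta\gamma-k)_+\le\vartheta\gamma(1-k)$, and so $T\le-\kappa(1-k)/\chi$. With high probability the slices with $k<1-\chi\delta/2$ therefore contain no minima.

On the other slices $T\le2\delta$. By~\eqref{Bern} we may assume that $\hat z/z$ and $\hat P/P$ are $1+O(\sqrt{\delta/z})$. Then \eqref{zhat} gives $\hat\zeta/\zeta=1+O(\chi\delta+\sqrt{\delta/z})$. By Gaussian concentration, the extreme singular values of $\Gamma/\sqrt N$ are within $4\sqrt\delta$ of $\sqrt{\hat z}\pm1$, except with conditional probability $e^{-7\delta N}$. This exception is negligible in~\eqref{first}. So is any fixed deviation of the spectral distribution, which proves (c).

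Finally, $\zeta\le z<\rho^2$ and $\zeta\chi=\gamma/\chi\le\rho$. Hence $\hat z$, $\lambda_{\min}$ and $\lambda_{\max}$ differ from $z$, $\lambda_-$ and $\lambda_+$ by $O(\rho\sqrt\delta)$. Since $z-1\ge\rho-1\ge\kappa\rho/\Lambda$ and $\lambda_-\ge\kappa\rho/\Lambda^2$, all relative errors are at most $C\Lambda^2\sqrt\delta\le\delta^{1/3}$.
\end{proof}

\paragraph*{Ground-state analysis: low minima exist --}
We now work under $\PP_\chi$, where $\hat a(e)\to a$ in probability. We use Gordon's inequality~\cite{Gordon,TOH} in the following form. Let $p$ range over a compact set, let $\psi$ be continuous, and let $g,g'$ be independent standard Gaussian vectors in the target and the domain of $G'$. Then
\begin{equation}\label{Gordon}
\PP\Big(\min_{|y|=1}\max_p\{\Pi p\cdot G'y+\psi(p)\}<u\Big)
\le2\,\PP\Big(\max_p\{\Pi p\cdot g-|\Pi p||g'|+\psi(p)\}\le u\Big).
\end{equation}

\begin{lemma}\label{cap}
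There is $\kappa_2>0$ with the following property. Let $q_1=1-\kappa_2\Lambda/t^2$. For each $\epsilon>0$ there is $\epsilon'>0$ such that, with high $\PP_\chi$-probability, $\hat a(x)>a+\epsilon'$ whenever $x\cdot e\ge q_1$ and $|x-e|\ge\epsilon$.
\end{lemma}

\begin{proof}
Write $x=qe+sy$, with $s=\sqrt{1-q^2}$ and $y\perp e$. Since $Y=V-\chi f$,
\[
\sqrt N\hat a(x)=\max_{p\ge0,\ |p|\le1}\big\{p\cdot(qV-t)-q\chi\,p\cdot f+s\,\Pi p\cdot G'y\big\}.
\]
Apply~\eqref{Gordon} conditionally on $V$. The norm $|g-\Pi g|$ is bounded in probability. By Cauchy--Schwarz,
\[
q\chi\,p\cdot f+s|\Pi p||g'|\le\big(q^2\chi^2|f|^2+s^2|g'|^2\big)^{1/2}.
\]
Let $V_q=qV+sg$, with $g$ now a scalar Gaussian, and let $\cA(q)=\la(V_q-t)_+^2\ra$. With high probability,
\[
\min_{x\cdot e=q}\hat a(x)\ge Q(q)-o(1),\qquad Q(q)=\sqrt{\cA(q)}-\sqrt{1-q^2(1-B)} .
\]
Here $Q(1)=a$. With high probability $\hat a$ has a Lipschitz constant bounded in $N$, so a finite grid makes this bound uniform in $q$. It remains to prove that $Q(q)>a$ for $q_1\le q<1$.

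Gaussian interpolation gives
\begin{equation}\label{Ap}
\cA'(q)=-2\beta\la(V-t)_+(V_q-t)_+\ra\le0 .
\end{equation}
Put $u=1-q$, $\tau=t^2u$ and $U(q)=\la(V-t)_+(t-V_q)_+\ra\ge0$. Substituting $(V_q-t)_+=V_q-t+(t-V_q)_+$ in~\eqref{Ap} and integrating, we find
\[
\cA(q)=A+2ru-\beta(z-r)u^2+2\beta\int_q^1U .
\]
On the other hand $1-q^2(1-B)\le B(1+2b\rho\tau)$, and $a=(\rho-1)\sqrt B$. Therefore
\begin{align*}
\Big(a+\sqrt{1-q^2(1-B)}\Big)^2&\le A+2ru-(\rho-1)B\big(\sqrt{1+2b\rho\tau}-1\big)^2\\
&\le A+2ru-\frac{\beta r(\rho-1)u^2}{1+b\rho\tau}.
\end{align*}
Thus $Q(q)>a$ whenever
\begin{equation}\label{crit}
\frac{r(\rho-1)}{1+b\rho\tau}+\frac2{u^2}\int_q^1U>z-r .
\end{equation}
We consider three ranges of $\tau$.

\emph{(i) $0<\tau\le\kappa_1/(1+b)$.}
By \eqref{ids} and~\eqref{est}, $z-r=(1+O(t^{-2}))\gamma r(\rho-1)$. Also $\gamma b\rho\le C(1+b)$. This is clear for $\rho\le2$, and otherwise $\gamma b\rho\le2b(z-\rho)/\rho\asymp M_1/M_2$. Since $\gamma\le1-\kappa$, the first term of~\eqref{crit} suffices when $\kappa_1$ is small.

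\emph{(ii) $\kappa_1/(1+b)\le\tau\le\tau_0$.}
Let $1-q'\in[u/2,u]$, and restrict $U(q')$ to $0<t(V-t)\le\sqrt{\kappa_1/(1+b)}$. On this event $t(t-V_{q'})\ge-\sqrt\tau-t\sqrt{1-q'^2}\,g$. The conditional mean of $(t-V_{q'})_+$ is thus at least $\kappa\sqrt\tau/t$, and
\[
U(q')\ge\frac{\kappa c\sqrt\tau}{(1+b)t^2}\ge\frac{\kappa(z-r)\sqrt\tau}{t^2}.
\]
The second term of~\eqref{crit} is then at least $\kappa(z-r)/\sqrt\tau$. This suffices for a small constant $\tau_0\le1$.

\emph{(iii) $\tau_0\le\tau\le\kappa_2\Lambda$.}
If $t^2(1-q')\in[\tau_0/2,\tau_0]$ and $V>t$, the conditional mean of $(V_{q'}-t)_+$ is at least $\kappa/t$. Integrating~\eqref{Ap} gives $\cA(q)-A\ge\kappa bP/t\ge\kappa c\min(1,b)/t^2$. Since $\cA(q)\le\cA(0)\le Cc/t^2$, Lemma~\ref{root} yields
\[
\sqrt{\cA(q)}-\sqrt A\ge\kappa\sqrt c\,\min(1,b)/t\ge\kappa\sqrt\Lambda/t .
\]
But $\sqrt{1-q^2(1-B)}-\sqrt B\le\sqrt{2\tau}/t$. So $Q(q)>a$ if $\kappa_2$ is small.
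\end{proof}

We now fix $\kappa_0=\kappa_2/13$. Let $m_N$ be the median of $\min_x\hat a$ in the original model. This minimum is an $N^{-1/2}$-Lipschitz function of $G$, so
\begin{equation}\label{conc}
\PP\big(|\min\hat a-m_N|\ge s\big)\le2e^{-Ns^2/2}.
\end{equation}

\begin{lemma}\label{far}
With high $\PP_\chi$-probability, $\hat a(x)^2\ge m_N^2-\frac12\chi\delta a^2$ for all $x$ with $x\cdot e\le q_1$.
\end{lemma}

\begin{proof}
Choose measurably a minimizer $x$ of $\hat a$ in this region, and put $q=x\cdot e$. We turn $G$ into a standard Gaussian matrix while increasing the energy at $x$ very little.

First replace $\Pi G'$ by $G'$. Given $Y$, the matrix $(I-\Pi)G'$ is independent of $x$. So the change in $Gx$ has norm bounded in probability. The rows are now independent and identically distributed.

Next keep row $\mu$ with probability $\min(1,1/R(Y_\mu))$. Otherwise replace it by a fresh row that is standard Gaussian on $e^\perp$ and whose $e$-component has density proportional to $(1-R)_+$ with respect to the Gaussian law. The resulting matrix is standard Gaussian.

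Removing rows cannot increase the energy, and the fresh rows are independent of $x$. By Chebyshev's inequality they add to $\hat a(x)^2$ the amount
\[
\delta_1=\alpha\,\E\big[(1-R(X))_+(X_q-t)_+^2\big]
\]
up to $o(1)$, where $X,X_q$ are standard Gaussians with correlation $q$.

If $b\le1$, then $\chi\asymp1/(cb)\le b$. Hence \eqref{R} gives, for all $b$,
\[
(1-R(X))_+\le C\min(1,b)\big(1+t^2(X-t)^2\big)\one_{X>t}.
\]
Also $\PP(X>t,X_q>t)\le\PP(X+X_q>2t)\le\Phi(-t)e^{-t^2(1-q)/4}$. H\"older's inequality with three equal exponents yields
\[
\delta_1\le Cc\min(1,b)\,t^{-2-\kappa_2/12}.
\]
Since $1/(\chi a^2)=(1+\chi)bt^2\rho/r$, Lemma~\ref{root} gives $\delta_1/(\chi a^2)\le C\Lambda^4t^{-\kappa_2/12}\le\delta/4$. Apply~\eqref{conc} to the new matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{root} and Proposition~\ref{upper}, it remains to show that $0<\min\hat a\le a(1+\chi\delta)$ with high probability.

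\emph{Upper bound.}
By~\eqref{conc}, it suffices to rule out $m_N\ge a(1+\chi\delta/2)$ along a subsequence. Suppose this holds, and fix a small $\epsilon>0$. Call a critical point $x$ \emph{good} if
\begin{itemize}
\item $\hat a(x)\le a+\epsilon'<\hat a(x')$ whenever $|x'-x|\ge\epsilon$;
\item $K\ge N$, $\|G\|\le C'\sqrt N$, and at most $C'\sqrt\epsilon\,N$ gaps satisfy $|h_\mu(x)|\le\sqrt\epsilon$.
\end{itemize}
Take $C'=C'(t,\alpha)$ large and $\epsilon'<a\chi\delta/4$ small. By Lemmas~\ref{cap} and~\ref{far}, $e$ is good with high $\PP_\chi$-probability.

Under $\PP_\chi$ we have $S(\hat a,\chi)\to\Sigma=0$. Since $\lambda_->0$, also $N^{-1}\log|\det\MM|\to L(z,\zeta)$. By~\eqref{ids}, $\chi$ is a critical point of $\ell(\,\cdot\,;z,\zeta)$, and it is the smaller one because $\zeta\chi^2<1$. So $L(z,\zeta)=\ell(\chi;z,\zeta)$ by~\eqref{L}. Lemma~\ref{KR} shows that the expected number of good points is at least $e^{-o(N)}$.

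Any two good points are within distance $\epsilon$. Their contact sets therefore differ in at most $(C'\sqrt\epsilon+C'^2\epsilon)N$ places. Each contact set carries at most $2N$ critical points. So there are at most $e^{N\varphi(\epsilon)+o(N)}$ good points, where $\varphi(\epsilon)\to0$ as $\epsilon\to0$. Hence
\[
\PP\big(\min\hat a\le a(1+\chi\delta/4)\big)\ge e^{-N\varphi(\epsilon)-o(N)} .
\]
For small $\epsilon$ this contradicts~\eqref{conc}.

\emph{Positivity.}
Keep $\alpha$ and $G$ fixed, and put
\[
m(t')=N^{-1/2}\min_x|(Gx-t')_+|.
\]
This function is nonincreasing and $\sqrt\alpha$-Lipschitz. Inequality~\eqref{Gordon}, applied to $G$ with $\Pi=I$, gives with high probability $m(t/2)\ge(\alpha\E(g-t/2)_+^2)^{1/2}-1-o(1)\ge1$.

Every $t'\in[t/2,t]$ satisfies~\eqref{hyp} with $\eta/2$, after enlarging $t_0$. By Proposition~\ref{upper} and Lemma~\ref{root}, $\PP(0<m(t')<a_0)\to0$ for each such $t'$, where $a_0=\kappa/(\Lambda^2t)$. By dominated convergence, the measure of $\{t'\in[t/2,t]:0<m(t')<a_0\}$ tends to zero in probability. If $m(t)=0$ and $m(t/2)\ge1$, this measure is at least $a_0/\sqrt\alpha$. So $m(t)>0$ with high probability.
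\end{proof}

The gapped region is not a return to the replica symmetric phase. The replica symmetric formula of~\cite{FPUZ} predicts $\min\hat a=(\sqrt{\cA(0)}-1)_+$. Here $\cA(0)\asymp c/t^2$ is the value of $A$ at $\beta=0$, and differentiation in $\beta$ gives $\cA(0)-A\le Cc\min(1,b)/t^2$. So the true minimum is positive and equals $\sqrt{\cA(0)}-O(\sqrt\Lambda/t)$, strictly above that prediction.

\paragraph*{Characteristic frequencies --}
Following~\cite{FPUZ}, let $\omega_0=\sqrt{\lambda_-}$, $\omega_*=\sqrt\zeta$ and $\omega_{\max}=\sqrt{\lambda_+}$. By Theorem~\ref{main}, the asymptotics below also hold for the corresponding quantities at every absolute minimum.

\begin{corollary}\label{freq}
Let $t\to\infty$ with $c\ge c_*+\eta/\Lambda$ for a fixed $\eta>0$.
\begin{itemize}
\item[(a)] If $c-c_*\to0$, then
\[
\omega_0\sim\frac{c-c_*}2,\qquad \omega_*^2\sim w\,(c-c_*+w),\qquad z-1\sim c-c_*+2w .
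\]
\item[(b)] If $c-c_*\to\infty$, then $\omega_0/\omega_{\max}\to1$.
\item[(c)] If $c/\Lambda\to\infty$, then $\omega_0^2\sim2\sqrt{c\Lambda/3}$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Equation~\eqref{Sig2} gives $r/3\le c(1-i(b))=\log(c/\sqrt{br})+O(1)$. Hence $r=O(\log c)$, which forces $b>1$ and $br\asymp c^2/r$. The same inequality now reads $r/3\le\frac12\log r+O(1)$, so $\rho$ is bounded. Then \eqref{near} gives $\rho-1=\Delta+w$ and $z-\rho=w$, with errors $O((\Delta+w)^2)$. Substitute in~\eqref{ids}, using $\Delta\sim c-c_*$ and $\Delta\ge\kappa w$.

(b) By~\eqref{near}, bounded $\rho$ implies bounded $\Delta$. So $\rho\to\infty$, and \eqref{gam} gives $z/\rho^2\to0$. Thus $\lambda_\pm\sim\rho$.

(c) Lemma~\ref{root} gives $b\to0$, so $i(b)\sim3b^2$. Equation~\eqref{Sig2} gives $3cb^2\sim\Lambda$, and $\lambda_-\sim\rho\sim2cb$.
\end{proof}

In (a) the excess of contacts grows linearly with compression, whereas marginality would require the square-root law $z-1\sim2\omega_*$. In (b) all modes have asymptotically the same frequency, as in an Einstein solid. This already occurs at any fixed relative compression above $c_*$.

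\paragraph*{Distance from the jamming line --}
It remains to measure the part of the jammed phase that Theorem~\ref{main} leaves out. By~\cite{MZZ}, jamming occurs at $c\sim\Lambda$, so this part has vanishing relative width. The estimates above show that its relative width is $(2/\pi+o(1))/\Lambda^2$.

\begin{proposition}
Fix $\eta>0$ and let $t$ be large enough. With high probability, $\min H=0$ if $c\le c_*-(2/\pi+\eta)/\Lambda$, and $\min H>0$ if $c\ge c_*-(2/\pi-\eta)/\Lambda$.
\end{proposition}

\begin{proof}
Here $\sim$ refers to $t\to\infty$. By monotonicity in $\alpha$ we may take $\eta$ small and assume equality. Then $\Delta\sim sw$ with $s=-1\mp\pi\eta/2$. At fixed $\alpha$, lower $t$ to the value $t_1$ at which $\Delta=w$. Since $\partial_t\Delta\sim-ct$, we have $t-t_1\sim(1-s)w/(ct)$. At $t_1$ we have $\rho-1\sim2w$ and $A\sim(2/\pi)/(ct)^2$. Theorem~\ref{main} therefore gives
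\[
m(t_1)\sim\sqrt{2/\pi}\;2w/(ct).
\]

For $t'\in[t_1,t]$, choose an admissible $\beta$ with $\rho=1+3w$, not necessarily a zero of $\Sigma$. Then $a>m(t_1)$ with high probability. By~\eqref{near}, both $\Sigma$ and $\gamma/\chi$ are $O(1/\Lambda)$. The bound~\eqref{first} and Step 1 of Proposition~\ref{upper} still apply, and give $\Sigma+T\le C/\Lambda$ for $k\le1$.

By~\eqref{Bern}, with high probability every minimum with $0<\hat a\le a$ then has $\hat P\sim P$. It also has $(1+\chi')\hat a\sim(k+\chi)a\sim\sqrt A$. Consequently
\[
\frac{\sum_\mu f_\mu}{N\hat a}=\frac{\hat P}{(1+\chi')\hat a}\sim\frac P{\sqrt A}\sim\sqrt{2/\pi}.
\]
At an absolute minimum, the left side equals $-m'(t')$ wherever $m$ is positive and differentiable. The exceptional values of $t'$ have vanishing measure by dominated convergence, and $|m'|\le\sqrt\alpha$. So $m$ decreases at rate $\sim\sqrt{2/\pi}$ as long as it is positive. It reaches zero before $t$ if $s<-1$, and it does not if $s>-1$.
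\end{proof}

\paragraph*{Conclusions --}
At sufficiently negative margin, broken replica symmetry does not produce soft modes in the ground states of the perceptron, except possibly in a thin strip next to jamming. The Marchenko--Pastur form found in~\cite{FPUZ} holds above this strip, but its lower edge is positive.

The linear vanishing of $\omega_0$ suggests that $c_*$ is asymptotically the position of a zero-temperature Gardner transition, with marginal ground states between jamming and $c_*$. We have not proved that marginality, and we have not made $t_0$ explicit. Our results concern the lowest minima at large $|\sigma|$, so they do not conflict with the gapless spectra obtained in~\cite{FPUZ} by local minimization at small $|\sigma|$. It would be interesting to find the smallest $|\sigma|$ at which a gapped glass appears.

\end{document}
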